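# POLYA TREE DISTRIBUTIONS FOR LATENT DENSITIES ON AN INTERVAL: CONSISTENCY, EXACT RATES AND ADAPTATION

Claude

*Autonomous unpublished manuscript*

The empirical Bayes model with an infinite Polya tree prior for the mixing distribution is studied on a bounded interval. The kernels covered include the normal, Poisson, Student and logistic, and the binomial with a slowly growing number of trials. For a class of regularly growing parameters, the posterior is shown to be $L^1$ consistent at every almost everywhere positive doubling density if and only if the tree is absolutely continuous. At smooth densities bounded away from zero, the exact order of the posterior error is found. One mixture of Polya trees is shown to attain the minimax rate, up to a constant factor, for all these kernels and all positive Hölder densities of order at most 1. Finally, every dyadic tree with equal parameters within levels is shown to be inconsistent at its own center for some identifiable kernel.

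*Key words and phrases.* Deconvolution, empirical Bayes, mixing density, moment problem, posterior contraction.

**1. Introduction.** A Polya tree, unlike a Dirichlet process, can live on densities. For this reason Lavine (1994) proposed it as the prior in the empirical Bayes model of Antoniak (1974):

$$\mathcal P\sim\mu,\qquad \Theta_i\mid\mathcal P\overset{\text{i.i.d.}}{\sim}\mathcal P,\qquad X_i\mid\Theta_i\sim f(\cdot\mid\Theta_i),$$

where only $X_1,\dots,X_n$ are seen. We ask whether the posterior finds the true density of the $\Theta_i$'s, and how fast.

When the $\Theta_i$'s are observed, answers are given by Barron, Schervish and Wasserman (1999), Walker (2004) and Castillo (2017). For latent variables, Shenoy and Weinstein (2026) prove consistency of truncated trees in linear models where the latent values can be recovered with increasing accuracy. Their Remark 4.4 leaves open the normal means problem with fixed variance. For priors built from Dirichlet processes there are Wasserstein rates [Nguyen (2013), Rousseau and Scricciolo (2024)] and density deconvolution rates on the line [Donnet, Rivoirard, Rousseau and Scricciolo (2018)]. Bounded support permits faster deconvolution [Meister (2007)].

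Our results are expressed through an index $k$, the *resolution* of the kernel, which counts the moments that the data reveal.

| Kernel | Order of $k$ |
|---|---|
| Normal, Poisson | $\log n/\log\log n$ |
| Student or logistic location | $\log n$ |
| Binomial, $N\to\infty$ trials, $\log N=o(\log n)$ | $\min(N,\sqrt{N\log n})$ |

The tree of Lavine's Example 2 turns out to be consistent at every density bounded away from 0 and $\infty$, and at every finite mixture of Beta densities. At positive Hölder densities its posterior error has exact order $(\log k)^{-1/2}$. A prior on the growth of the parameters improves this to the minimax rate $k^{-\beta}$ at positive Hölder densities of unknown order $\beta\le1$. We do not treat unbounded parameter sets, densities vanishing on an interval, or mildly ill-posed kernels such as the Laplace.

The usual proof of consistency compares the prior mass of rough densities with that of a relative entropy neighborhood of the truth. Here the neighborhood is too small, because the data determine about $k$ moments to within a power of $n$. We show that this cost is the same for rough and smooth densities, up to a factor $e^{O(k)}$, so that it cancels. Ratios of prior masses were used by Ghosal, Ghosh and van der Vaart (2000), and moment matching by Ghosal and van der Vaart (2001). The new ingredient is a two-sided volume estimate that holds whatever the lower levels of the tree do.

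The rest of the introduction fixes notation. Section 2 defines the resolution. Sections 3 and 4 estimate the likelihood and the prior. Section 5 proves consistency and the exact rate, Section 6 proves adaptation, and Section 7 shows that identifiability of the kernel is not enough.

Let $\Omega=[0,1)$, let $U$ be the uniform distribution and let $\pi_l$ be the partition into dyadic intervals of length $2^{-l}$. For a probability $P$, let $P_J=P(\cdot\mid J)$ and let $P^{(l)}$ be its histogram on $\pi_l$. Total variation norms and $L^1$ norms are both written $\|\cdot\|_1$.

DEFINITION 1. $\mathcal P$ has the Polya tree distribution with positive parameters $(a_l)$ if the conditional probabilities $Y_J$ of the left halves of the dyadic intervals $J$ are independent, with $Y_J\sim\mathrm{Beta}(a_l,a_l)$ for $J\in\pi_l$. The tree is *regular* if $a_l$ is nondecreasing and $a_{l+1}/a_l\to\rho<\infty$.

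Lavine's example has $a_l=(l+1)^2$. Put

$$\delta_l^2=\sum_{j\ge l}a_j^{-1},\qquad \tau_l=a_l\delta_l^2\ge1,\qquad Z_J=-\tfrac12\log\{4Y_J(1-Y_J)\}\ge0 .$$

For $J\in\pi_l$ write $l(J)=l$, $a_J=a_l$, and so on. For nondecreasing parameters we use three facts.

1. If $\sum1/a_l<\infty$, then $\mathcal P$ has a density almost surely [Kraft (1964)].
2. The density of $Y_J$ is $\gamma(a_J)e^{-2(a_J-1)Z_J}$, with $\gamma(a)\asymp\sqrt a$. Thus $\mathbb Ee^{a_JZ_J}=\gamma(a_J)/\gamma(a_J/2)\le C$. By Jensen's inequality, $\mathbb EZ_J\le C/a_J$ and $\mathbb Ee^{yZ_J}\le e^{Cy/a_J}$ for $0\le y\le a_J$.
3. By the chain rule for relative entropy and Pinsker's inequality, every dyadic $B$ satisfies
$$\|\mathcal P_B-U_B\|_1^2\le2\sum_{J\subset B}\frac{|J|}{|B|}Z_J .$$

For a signed measure $\Lambda$, let $f_\Lambda=\int f(\cdot\mid\theta)\,d\Lambda(\theta)$. The kernel is known and may depend on $n$. The data are a sample from $f_Q$, where $Q$ has density $q$. The posterior is $d\mu_n\propto R_n\,d\mu$, with $R_n(P)=\prod_i f_P(X_i)/f_Q(X_i)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

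**2. The resolution of a kernel.** We need only one property of the kernel: low moments can be estimated, and somewhat higher moments cannot be seen.

DEFINITION 2. The kernel has *resolution* $k=k_n$ if $k\to\infty$, $\log k=o(\log n)$ and, for a fixed integer $L\ge1$ and $D=Lk$, the following hold in the supremum norm on $\Omega$:

(i) for every statistic $\psi(X)$ with $|\psi|\le1$, the function $\mathbb E_\theta\psi$ is within $n^{-2}$ of a polynomial of degree at most $D$;

(ii) every polynomial of degree at most $k$ that is bounded by 1 is within $n^{-1/8}$ of $\mathbb E_\theta\psi$ for some $\psi$ with $|\psi|\le n^{1/4}$.

Write $\Lambda\equiv\Lambda'$ if the moments of orders $0,\dots,D$ agree. Put $\theta=\sin^2(\varphi/2)$, so that $T_j(\theta)=\cos j\varphi$ is a polynomial of degree $j$. Then

$$\|f_\Lambda-f_{\Lambda'}\|_1\le n^{-2}\|\Lambda-\Lambda'\|_1\quad\text{if }\Lambda\equiv\Lambda', \tag{1}$$

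$$\Big|\int T_j\,d\Lambda\Big|\le n^{1/4}\|f_\Lambda\|_1+n^{-1/8}\|\Lambda\|_1\quad\text{for }j\le k. \tag{2}$$

EXAMPLE 1. Let $X$ be normal with variance 1, or Poisson, with mean a nonconstant affine function of $\theta$. Take $k=\lfloor\log n/(10\log\log n)\rfloor$ and $L=50$. If $|\psi|\le1$, then $\mathbb E_z\psi$ is entire and bounded by $Ce^{C|z|^2}$. Cauchy's estimate on $|z|=\sqrt D$ bounds its Taylor remainder by $C^DD^{-D/2}\le n^{-2}$.

For (ii), expand the polynomial in powers of the mean. The coefficients are at most $C^k$. Hermite polynomials or falling factorials give an unbiased estimator with second moment at most $C^kk!\le n^{1/8}$. Truncate it at $\pm n^{1/4}$.

EXAMPLE 2. Let $X=\theta+e$. Suppose that the density of $e$ is analytic in a strip about the real axis, with bounded $L^1$ norms on horizontal lines, and that $|\mathbb Ee^{i\xi e}|\ge ce^{-C|\xi|}$. Student and logistic errors of any scale qualify. The functions $\mathbb E_z\psi$ with $|\psi|\le 1$ are uniformly bounded in the strip, so (i) holds once $D\ge C\log n$.

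Let $r$ be as in (ii), and let $\eta$ be small. The function $r(\eta^{-1}\arcsin u)$ is bounded by $(C/\eta)^k$ in the unit disc. At $u=\sin\eta\theta$, its Taylor polynomial of degree $j=\lceil\log n\rceil$ differs from $r(\theta)$ by at most $(C/\eta)^k\eta^j$. This approximation involves only frequencies $|\xi|\le\eta j$, so it has an unbiased estimator bounded by $Cj(C/\eta)^ke^{C\eta j}$. Choosing first $\eta$ and then $c$ small gives resolution $k=\lfloor c\log n\rfloor$.

EXAMPLE 3. Let $X$ be binomial$(N,\theta)$, with $N\to\infty$ and $\log N=o(\log n)$. Take $k=\lfloor\frac15\min(N,\sqrt{N\log n})\rfloor$ and $L=15$. This scale appears in Vinayak, Kong, Valiant and Kakade (2019).

Condition (i) is trivial if $D\ge N$. Otherwise, $|\mathbb E_z\psi|\le e^{Ny^2/2}$ on the ellipse $|z|+|1-z|=\cosh y$. With $y=D/N$, the Chebyshev series has remainder at most $2Ne^{-D^2/(2N)}\le n^{-2}$.

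For (ii), let $L_j$ be the Legendre polynomial on $\Omega$ with maximum 1, and let $\psi_j(x)$ be its posterior mean under a uniform prior. Then [Derriennic (1981)]

$$\mathbb E_\theta\psi_j=L_j(\theta)\prod_{i=1}^j\frac{N+1-i}{N+1+i}.$$

For $j\le k$ the product is at least $e^{-4k^2/N}\ge n^{-4/25}$. So the polynomial in (ii) has an unbiased estimator bounded by $(k+1)^2n^{4/25}\le n^{1/4}$.

**3. Moments and likelihoods.** Call $Q$, or $q$, *doubling* if $Q(J)\le CQ(J')$ for all adjacent intervals $J,J'\subset\Omega$ of equal length. Densities bounded away from 0 and $\infty$ are doubling, as are finite mixtures of Beta densities.

In Sections 3 and 4 the kernel has resolution $k$, $Q$ is doubling, and

$$a_l\le a_{l+1}\le Ca_l,\qquad \sum_l1/a_l<\infty. \tag{3}$$

Then $\log a_l$, $\log\delta_l$ and $\log\tau_l$ have bounded increments. Put $m=\lfloor\log_2k\rfloor$.

Let $\operatorname{arc}(J)$ be the length of the interval $J$ in the variable $\varphi\in[0,\pi]$. For every $\varphi$ in $J$,

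$$|J|\asymp\operatorname{arc}(J)\{\sin\varphi+\operatorname{arc}(J)\}.$$

It follows that the even lift $\bar Q$ of $Q$ to the circle is doubling. Also, each half of $J$ has a share of $\operatorname{arc}(J)$ that is bounded away from 0 and 1.

Let $A$ be a large constant and $K=AD$. Let $S$ be the set of dyadic intervals with arc exceeding $1/K$, and let $\mathcal B$ be the partition into maximal dyadic intervals not in $S$. The cells of $\mathcal B$ have arcs of order $1/K$, and $|\mathcal B|=|S|+1\asymp K$. Their levels lie between $m$ and $2\log_2K+C$. An interval of level $l$ in $S\cup\mathcal B$ is within $CK^24^{-l}$ of an endpoint. Therefore

$$\#\{(S\cup\mathcal B)\cap\pi_l\}\le CK2^{-|l-\log_2K|},\qquad \sum_{B\in\mathcal B}(l(B)-m)=O(k), \tag{4}$$

where $C$ is absolute.

A family $s=(P_B)_{B\in\mathcal B}$ of probabilities on the cells is called a *shape*. Given $s$, put $\Lambda_v=\sum_Bv_BP_B$. The first lemma says that the moments can be steered by the cell masses, whatever the shape. The duality argument is familiar from quadrature [Mhaskar, Narcowich and Ward (2001)].

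LEMMA 1. *Let $W_B=Q(B)$ for all $B\in\mathcal B$, or $W_B=\delta_BQ(B)$ for all $B\in\mathcal B$. Let $A$ be large enough, and suppose $|\Lambda|(B)\le W_B$ for all $B$. Then, for every shape, $\Lambda\equiv\Lambda_v$ for some $v$ with $|v_B|\le2W_B$. If also $\Lambda(B)=0$ for all $B$, one can take $|v_B|\le CW_B/A$, with $C$ independent of $A$.*

PROOF. Let $W$ be the even step function on the circle with values $W_B$. It is a doubling weight, uniformly in $K$. In the first case it is comparable to $\bar Q([\varphi-1/K,\varphi+1/K])$, a mixture of translates of a doubling measure. In the second it has an extra factor comparable to $g(|\sin\varphi|)$, with $g$ increasing and $g(2y)\le Cg(y)$. This preserves doubling, because every arc has a subarc of proportional length on which the factor is comparable to its maximum over the doubled arc.

Trigonometric polynomials $r$ of degree at most $D$ satisfy $\int|r'|W\le CD\int|r|W$, where $C$ depends only on the doubling constant [Mastroianni and Totik (2000); see also Erdélyi (1999)]. Hence polynomials $r(\theta)$ of degree at most $D$ satisfy

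$$\sum_BW_B\operatorname{osc}_Br\le\frac CA\sum_BW_B\sup_B|r|.$$

For large $A$ this gives $\sum W_B\sup_B|r|\le2\sum W_B|\int r\,dP_B|$. So $|\int r\,d\Lambda|\le2\sum W_B|\int r\,dP_B|$. When all $\Lambda(B)$ vanish, the oscillation bound replaces the factor 2 by $C/A$. The Hahn–Banach theorem in weighted $\ell^1$ supplies $v$. □

Let $\mathcal G$ be the set of probabilities $P$ with $|\int T_j\,d(P-Q)|\le3n^{-1/8}$ for all $j\le k$.

LEMMA 2. *There are a constant $C_0$ and a level $m_0\le m$, with $m-m_0$ constant, such that the cells of $\pi_{m_0}$ have arcs at least $C_0/k$ and every $P\in\mathcal G$ satisfies:*

(a) *$P(J)\asymp Q(J)$ for all intervals with $\operatorname{arc}(J)\ge C_0/k$;*

(b) $\|P-Q\|_1\le6\|P-P^{(m_0)}\|_1+6\|Q-Q^{(m_0)}\|_1+n^{-1/9}$.

*None of the constants depends on $A$.*

PROOF. Let $\nu$ be a large fixed integer and $h=\lfloor k/\nu\rfloor$. Measure the angle $x$ from an arbitrary point of the circle, and put

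$$F(x)=\Big(\frac{\sin(hx/2)}{h\sin(x/2)}\Big)^{2\nu},\qquad M=\bar Q(|x|\le1/h).$$

We have $F\le C(1+h|x|)^{-2\nu}$, and $F\ge c$ for $|x|\le1/h$. Doubling gives $M\ge k^{-C}$ and $\bar Q(|x|\le y/h)\le Cy^CM$ for $y\ge1$. So, if $\nu$ is large,

$$\int F\,d\bar Q\asymp M,\qquad\int(1-\cos x)F\,d\bar Q\le Ch^{-2}M .$$

Both integrands are bounded trigonometric polynomials of degree at most $k$. Replacing $\bar Q$ by $\bar P$ changes the integrals by $O(kn^{-1/8})=o(h^{-2}M)$. Thus $\bar P(|x|\le1/h)\le CM$. Markov's inequality for $F\,d\bar P$ also gives $\bar P(|x|\le C/h)\ge cM$. Dividing $J$ into arcs of length comparable to $1/h$ and using doubling proves (a).

For (b), let $\Lambda=P-Q$ and $\Lambda_0=P^{(m_0)}-Q^{(m_0)}$. On each $J\in\pi_{m_0}$ let $g$ be the tent of height 1 multiplied by the sign of $\Lambda(J)$. Then $\int g\,d\Lambda_0=\frac12\|\Lambda_0\|_1$. If $m-m_0$ is large, Jackson's theorem gives a polynomial $r$ of degree at most $k$ within $1/4$ of $g$. Therefore

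$$\tfrac14\|\Lambda_0\|_1\le\int r\,d\Lambda_0\le Ckn^{-1/8}+\tfrac54\|\Lambda-\Lambda_0\|_1 ,$$

and (b) follows. □

We next replace the Hellinger distance by a seminorm. The functional

$$\Psi(\Lambda)=\int\Big(\sqrt{f_Q^2+f_\Lambda^2}-f_Q\Big)$$

is convex, even and 1-Lipschitz as a function of $f_\Lambda\in L^1$. Moreover $\Psi(P-Q)\asymp\int(\sqrt{f_P}-\sqrt{f_Q})^2$, and $\|f_\Lambda\|_1\le C\Psi(\Lambda)^{1/2}$ when $\Psi(\Lambda)\le1$.

Let $\tilde\Lambda\equiv\Lambda$ be the measure whose density is a polynomial of degree at most $D$. Its Legendre expansion gives $\|\tilde\Lambda\|_1\le(D+1)^2\|\Lambda\|_1$. Define

$$\|\Lambda\|_*=\inf\{t>0:\Psi(\tilde\Lambda/t)\le k/n\}.$$

This seminorm depends only on $D+1$ moments. For $\Lambda$ of bounded total variation, (1) gives $|\Psi(\Lambda)-\Psi(\tilde\Lambda)|\le n^{-3/2}$. By convexity,

$$\|\Lambda\|_*\le1\ \Rightarrow\ n\Psi(\Lambda)\le2k,\qquad\quad\|\Lambda\|_*\ge t\ge1\ \Rightarrow\ n\Psi(\Lambda)\ge tk/2. \tag{5}$$

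Let $\mathcal F$ be the set of $P$ such that $\|P-Q\|_*\le1$ and $P\equiv P'$ for some probability $P'\ge Q/2$.

LEMMA 3. *For any prior $\mu$, each of the following holds with probability tending to* 1.

(a) $\int_{\mathcal G^c}R_n\,d\mu\le\exp(-n^{1/5})$.

(b) *If a nonrandom set $\mathcal A_n$ satisfies $\mu(\mathcal A_n\cap\{\|P-Q\|_*\le t\})\le M_nt^{Ck}$ for all $t\ge1$, then $\int_{\mathcal A_n}R_n\,d\mu\le e^{C'k}M_n$, where $C'$ depends only on $C$ and $L$.*

(c) $\int R_n\,d\mu\ge e^{-Ck}\mu(\mathcal F)$.

PROOF. Suppose $\mathcal A$ lies in a convex set, defined by finitely many moments, on which $n\int(\sqrt{f_P}-\sqrt{f_Q})^2\ge y$. Then

$$\mathbb E\Big(\int_{\mathcal A}R_n\,d\mu\Big)^{1/2}\le\mu(\mathcal A)^{1/2}e^{-y/2}. \tag{6}$$

This standard bound [see Walker (2004)] follows by conditioning on one observation at a time, since each predictive density comes from the convex set.

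The set $\mathcal G^c$ is a union of $2k$ half-spaces. On each, (2) gives $\|f_P-f_Q\|_1\ge n^{-3/8}$. Use (6) with $y=n^{1/4}/4$ and Markov's inequality to get (a).

For (b), cover the shell $2^j<\|P-Q\|_*\le2^{j+1}$, $j\ge1$, by $9^{D+1}$ balls of radius $2^{j-1}$ centered in the shell. By (5) and (6),

$$\mathbb E\Big(\int_{\mathcal A_n}R_n\,d\mu\Big)^{1/2}\le M_n^{1/2}\Big(2^{Ck}+9^{D+1}\sum_{j\ge1}2^{C(j+1)k}e^{-c2^jk}\Big)\le M_n^{1/2}e^{C''k}.$$

Apply Markov's inequality again.

For (c), fix $P\in\mathcal F$. By (1), the event $f_P(X_1)<f_Q(X_1)/4$ has probability at most $8n^{-2}$. For $u\ge-3/4$, both $u-\log(1+u)$ and $\log^2(1+u)$ are at most $C(\sqrt{1+u^2}-1)$. So, by (5), $\log\max(f_P/f_Q,1/4)$ has mean at least $-Ck/n$ and variance at most $Ck/n$. Chebyshev's inequality gives $\Pr[R_n(P)<e^{-Ck}]\to0$ for a suitable $C$, uniformly on $\mathcal F$. By Fubini's theorem, with probability tending to 1, $R_n\ge e^{-Ck}$ on at least half the prior mass of $\mathcal F$. □

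**4. Prior mass near the true distribution.** As in Section 3 of Lavine (1994), split $\mathcal P$ into a finite tree and the remainder. The vector $w=(\mathcal P(B))_{B\in\mathcal B}$ and the shape $s$ are independent. Put $W_B=\delta_BQ(B)$ and

$$\mathcal C=\Big\{v:\sum v_B=0,\ |v_B|\le W_B\Big\},\qquad\mathcal Z=\{\Lambda:\Lambda(\Omega)=0,\ |\Lambda|(B)\le W_B\}.$$

Let $\mathcal N=\mathcal N(\mathcal Z)$ be the largest number of points of $\mathcal Z$ that are more than 1 apart in $\|\cdot\|_*$. This number carries the cost of fitting the moments, and we never evaluate it. The crude bound $\|\Lambda\|_*\le n\|\tilde\Lambda\|_1$ gives $\log\mathcal N=O(k\log n)=n^{o(1)}$.

Volumes are computed after dropping one coordinate. Fix any shape, and let $\mathcal C_t=\{v\in\mathcal C:\|\Lambda_v\|_*\le t\}$. We claim that

$$\frac{\operatorname{vol}\mathcal C_1}{\operatorname{vol}\mathcal C}\ge\frac1{\mathcal N},\qquad\quad\frac{\operatorname{vol}\mathcal C_{2t}}{\operatorname{vol}\mathcal C}\le\frac{(16t)^{|S|}}{\mathcal N}\quad(t\ge1). \tag{7}$$

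Let $z_1,\dots,z_{\mathcal N}$ be the separated points. The convex sets $V_i=\{v\in\mathcal C:\|\Lambda_v-z_i\|_*\le1\}$ cover $\mathcal C$, and $(V_i-V_i)/2\subset\mathcal C_1$. The Brunn–Minkowski inequality gives the first bound. By Lemma 1, $z_i\equiv2\Lambda_{v_i}$ with $v_i\in\mathcal C$. The sets $v_i+\mathcal C_{1/4}$ are disjoint subsets of $2\mathcal C$, and $\mathcal C_{2t}\subset8t\,\mathcal C_{1/4}$. This gives the second.

The change of variables from $(Y_J)_{J\in S}$ to $w$ has Jacobian $\prod_{J\in S}\mathcal P(J)$. So the density of $w$ is

$$\frac{\kappa}{\operatorname{vol}\mathcal C}\prod_{J\in S}\frac{Q(J)}{\mathcal P(J)}\,e^{-2(a_J-1)Z_J},\qquad e^{-Ck}\le\kappa\le(2\tau_m)^{Ck}, \tag{8}$$

where $\kappa=\operatorname{vol}\mathcal C\prod_{J\in S}\gamma(a_J)/Q(J)$.

To verify the bounds on $\kappa$, drop the coordinate with the largest $W_B$. If the others are independent and uniform on $[-W_B,W_B]$, their sum is symmetric and unimodal, so it lies in the permitted range with probability at least $1/|\mathcal B|$. Hence $\operatorname{vol}\mathcal C=e^{O(k)}\prod_BW_B$. Now pair each $J\in S$ with the cell of $\mathcal B$ reached by one step left followed by steps right. These paths share no edges, and one cell is left over. The quantity $\log(\sqrt{a_J}/Q(J))$ changes by $O(1)$ along an edge and is $O(\log k)$ at the leftover cell. Thus $\kappa=e^{O(k)}\prod_B\tau_B^{1/2}$, and (4) gives the bounds.

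LEMMA 4. (a) *If $\inf q>0$ and $\operatorname{osc}_Jq\le C\delta_J$ for all dyadic $J$, then*

$$\mu(\mathcal F)\ge\mathcal N^{-1}\exp\Big(-C\sum_{J\in S}\tau_J\Big).$$

(b) *Suppose $q>0$ almost everywhere and the tree is regular with $\rho<2$. For every $\eta>0$, $A$ can be chosen so that $\mu(\mathcal F)\ge\mathcal N^{-1}\exp(-\eta ka_m)$.*

PROOF. In case (a), restrict to shapes with $\|P_B-Q_B\|_1\le C\delta_B$ for all $B$. By Facts 2 and 3, Markov's inequality and independence, they have probability at least $2^{-|\mathcal B|}$. In case (b), allow all shapes.

Lemma 1 gives $v^*$ with $\sum_B(Q(B)+v_B^*)P_B\equiv Q$. The ratio $|v_B^*|/Q(B)$ is at most $C\delta_B$ in case (a) and $C/A$ in case (b). For $v\in\mathcal C_1$, consider the probability

$$P=\sum_B\big(Q(B)+v^*_B+v_B\big)P_B .$$

It satisfies $\|P-Q\|_*\le1$. Also $P-Q=\sum Q(B)(P_B-Q_B)+\Lambda_{v^*+v}$. Apply Lemma 1 to each of these two terms, with weights $Q(B)$ and shape $(Q_B)$. For large $A$ it gives $P-Q\equiv\sum v_B'Q_B$ with $|v_B'|\le Q(B)/2$. So $P\in\mathcal F$.

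For such $P$ and all $J\in S$, we have $P(J)\asymp Q(J)$, and $Y_J$ is bounded away from 0 and 1 by doubling. Thus $Z_J\le C(Y_J-\frac12)^2$. By (7) and (8), it remains to bound $\sum_Sa_JZ_J$. Let $y_J$ be the value of $Y_J$ under $Q$. In case (a), both $|Y_J-y_J|$ and $|y_J-\frac12|$ are at most $C\delta_J$, which proves the claim.

In case (b), with $C$ independent of $A$,

$$\sum_Sa_JZ_J\le CA^{-2}\sum_Sa_J+C\sum_Sa_J(y_J-\tfrac12)^2 .$$

Choose $\rho<\rho'<2$. By (4), the first term is at most $CA^{\log_2\rho'-1}ka_m$, whose coefficient is small for large $A$. Fix such an $A$. In the second term, the levels with $|l-m|>j$ contribute $O((\rho'/2)^jka_m)$. Each remaining level contributes $o(ka_m)$, because $2^{-l}\sum_{J\in\pi_l}(y_J-\frac12)^2\to0$ by Lebesgue's differentiation theorem and bounded convergence. So the second term is $o(ka_m)$. The factor $e^{-Ck}$ in (8) is negligible because $a_m\to\infty$. □

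For the upper bound, measure roughness by

$$H=\sum_{l(J)\ge m_0}|J|Z_J,\qquad\lambda=2^{m_0}a_{m_0}\asymp ka_m .$$

Let $\mathcal G(t,u)$ be the set of $P\in\mathcal G$ with $\|P-Q\|_*\le t$ and $\|P-Q\|_1\le u\delta_m$.

LEMMA 5. *Let $t,u\ge1$, and suppose that $\inf q>0$ or $u\ge1/\delta_m$. Then, for every shape $s$ and every $y\ge0$,*

$$\mu(\mathcal G(t,u)\mid s)\le(2\tau_mtu)^{Ck}/\mathcal N, \tag{9}$$

$$\mu(\mathcal G(t,u),\,H\ge y)\le(2\tau_mtu)^{Ck}e^{Ck\tau_m-\lambda y}/\mathcal N. \tag{10}$$

PROOF. We first cover the possible values of $w$ by $(2u)^{Ck}$ boxes with sides $W_B$.

Suppose $\inf q>0$. The ball $\sum|w_B-Q(B)|\le u\delta_m$ meets at most $(Cu)^{|\mathcal B|}$ cubes of a grid with side $\delta_m/k$. Since $W_B\ge c(\delta_m/k)C^{-(l(B)-m)}$, (4) shows that $e^{Ck}$ boxes cover each cube.

Suppose instead that $u\ge1/\delta_m$. Lemma 2(a) and doubling give $w_B\le CQ(B)$ on $\mathcal G$. So $\prod_B(C/\delta_B)\le(2u)^{Ck}$ boxes suffice.

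Given $s$, two admissible vectors in one box differ by an element of $\mathcal C_{2t}$. By (7), the admissible vectors have total volume at most $(2tu)^{Ck}\operatorname{vol}\mathcal C/\mathcal N$.

Next we bound the product in (8) on $\mathcal G$. Factors with $l(J)<m_0$ are bounded, by Lemma 2(a). Any other $J\in S$ lies a bounded number of generations below a dyadic interval $J'$ with $l(J')\ge m_0$ and $\operatorname{arc}(J')\ge C_0/k$. Since $\min(Y,1-Y)\ge e^{-2Z}/4$,

$$\frac{Q(J)}{\mathcal P(J)}\le C\exp\Big(2\sum_{J\subsetneq I\subset J'}Z_I\Big).$$

Each $I$ appears for a bounded number of $J$, and $a_{m_0}\to\infty$. The product is therefore at most $e^{Ck-H_1}$, where $H_1$ is the sum of $a_JZ_J$ over $J\in S$ with $l(J)\ge m_0$. Hence

$$\mathbb E\big[e^{H_1}1_{\mathcal G(t,u)}\mid s\big]\le(2\tau_mtu)^{Ck}/\mathcal N .$$

This gives (9).

Let $H_2$ be the part of $H$ coming from $J\notin S$, which depends only on $s$. Since $\lambda|J|\le a_J$ for $l(J)\ge m_0$, we have $\lambda H\le H_1+\lambda H_2$. Fact 2 gives $\mathbb Ee^{\lambda H_2}\le\exp(C\lambda\delta_{m_0}^2)\le e^{Ck\tau_m}$. Markov's inequality gives (10). □

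Finally, Lemma 2 and Fact 3 show that on $\mathcal G$, for every $M>0$,

$$\|\mathcal P-Q\|_1\le CM\sqrt H+C\int(q-M)_++6\|Q-Q^{(m_0)}\|_1+n^{-1/9}, \tag{11}$$

with $C$ independent of $A$ and $M$. Indeed, $\|\mathcal P-\mathcal P^{(m_0)}\|_1\le C\sum_{J\in\pi_{m_0}}Q(J)\|\mathcal P_J-U_J\|_1$. Use $Q(J)\le M|J|+\int_J(q-M)_+$ and the Cauchy–Schwarz inequality.

**5. Consistency and exact rates.** The first theorem says that Kraft's condition for having densities is also the condition for finding the right one. The true density need not be continuous or bounded.

THEOREM 1. *Suppose that the kernel has a resolution, the tree is regular with $\rho<2$, and $q$ is doubling and positive almost everywhere. Then*

$$\mu_n(\|\mathcal P-Q\|_1>\eta)\to0\quad\text{in probability, for every }\eta>0,$$

*if and only if $\sum1/a_l<\infty$.*

PROOF. Suppose the series diverges. The expected Hellinger affinity of $\mathcal P^{(l)}$ and $U$ is at most $\prod_{j<l}(1-c/(2a_j+1))$, which tends to 0. So $\mathcal P$ is almost surely singular under the prior, and hence under the posterior.

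Suppose the series converges. Taking $M$ large in (11) shows that $\lambda H\ge c_1ka_m$ on $\mathcal A=\mathcal G\cap\{\|\mathcal P-Q\|_1>\eta\}$, where $c_1>0$ does not depend on $A$. By Lemmas 4(b) and 3(c), we can choose $A$ so that, with probability tending to 1,

$$\int R_n\,d\mu\ge\mathcal N^{-1}\exp(-c_1ka_m/2).$$

Apply (10) with $u=2/\delta_m\le2\sqrt{a_m}$, and note that $\tau_m=o(a_m)$. By Lemma 3(b), with probability tending to 1,

$$\int_{\mathcal A}R_n\,d\mu\le\mathcal N^{-1}\exp\{-(c_1-o(1))ka_m\}.$$

The factor $\mathcal N$ cancels, and $\mu_n(\mathcal A)\to0$. The denominator is at least $\exp(-n^{o(1)})$, so Lemma 3(a) gives $\mu_n(\mathcal G^c)\to0$. □

When $q$ is at least as smooth as a typical draw from the tree, the error has the order of the prior fluctuation below the resolution.

THEOREM 2. *Suppose that the kernel has resolution $k$ and that the tree is regular with $\sum1/a_l<\infty$. Let $\inf q>0$ and $\operatorname{osc}_Jq\le C\delta_J$ for all dyadic $J$. There is a constant $M$ such that, with probability tending to* 1,

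$$\mu_n\big(M^{-1}\delta_m\le\|\mathcal P-Q\|_1\le M\delta_m\big)\ge1-e^{-k},\qquad m=\lfloor\log_2k\rfloor .$$

PROOF. If $\rho>1$, then $\tau_l\to\rho/(\rho-1)$. If $\rho=1$, then $\tau_l\to\infty$ and $\tau_l=1+\tau_{l+1}a_l/a_{l+1}$. In both cases $\tau_{l+1}/\tau_l\to1$, so (4) gives $\sum_S\tau_J\le Ck\tau_m$. By Lemmas 4(a) and 3(c), with probability tending to 1,

$$\int R_n\,d\mu\ge e^{-Ck\tau_m}/\mathcal N. \tag{12}$$

In particular, $\mu_n(\mathcal G^c)\le e^{-2k}$ with probability tending to 1.

On $\mathcal G$, (11) gives $\|\mathcal P-Q\|_1\le C\sqrt H+C\delta_m$. So for $u$ above a constant $u_0$, the inequality $\|\mathcal P-Q\|_1\ge u\delta_m$ forces $\lambda H\ge cu^2k\tau_m$. Sum (10) over dyadic shells in $u$, and use (9) below $u_0$. For all $t\ge1$ and $u\ge0$ this yields

$$\mu\big(\mathcal G,\ \|\mathcal P-Q\|_*\le t,\ \|\mathcal P-Q\|_1\ge u\delta_m\big)\le\frac{(2\tau_mt)^{Ck}}{\mathcal N}\,e^{-ck\tau_m(u^2-C)_+}. \tag{13}$$

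Take $u=M$ large. Lemma 3(b) and (12) prove the upper bound.

For the lower bound, let $m_1$ be the least level with $2^{m_1}\ge C_1k\tau_m$, where $C_1$ is large. Call a level $l\ge m_1$ *flat* if at least $2^l/4$ intervals $J\in\pi_l\setminus S$ satisfy $|Y_J-y_J|\le\eta a_l^{-1/2}$. By Fact 2, this has prior probability at most $2^{2^l}(C\eta)^{2^l/4}\le e^{-2^l}$ for a small fixed $\eta$. The event that some level is flat thus has probability at most $2e^{-C_1k\tau_m}$, and it depends only on $s$. By (9), Lemma 3(b) and (12), its intersection with $\mathcal G\cap\{\|\mathcal P-Q\|_1\le M\delta_m\}$ has posterior probability at most $e^{-2k}$, with probability tending to 1.

Now suppose that no level is flat and $\|\mathcal P-Q\|_1\le M\delta_m$. Under $Q$, the ratios $G_l=d\mathcal P^{(l)}/dQ^{(l)}$ form a martingale, and $|G_{l+1}-G_l|\ge G_l|Y_J-y_J|$ on $J\in\pi_l$. The set $\{G_l<1/2\}$ has length $O(\delta_m)$, and $|S|\le2^{m_1}/8$. So for each $l\ge m_1$,

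$$|G_{l+1}-G_l|\ge\tfrac12\eta a_l^{-1/2}$$

on a set $I_l$ of length at least $1/2$.

The function $\sum_{l\ge m_1}a_l^{-1}1_{I_l}$ is bounded by $\delta_{m_1}^2$ and has integral at least half of that. It is therefore at least $\delta_{m_1}^2/4$ on a set of length at least $1/4$. On this set the square function $\Sigma$ of $(G_l-1)$ is at least $\eta\delta_{m_1}/4$. The weak type inequality of Burkholder (1966), $yQ(\Sigma\ge y)\le C\sup_l\int|G_l-1|\,dQ$, gives $\|\mathcal P-Q\|_1\ge c\delta_{m_1}$.

It remains to see that $\delta_{m_1}\asymp\delta_m$. If $\rho>1$, then $m_1-m$ is bounded. If $\rho=1$, then

$$\delta_m^2-\delta_{m_1}^2\le\frac{m_1-m}{a_m}\le\delta_m^2\,\frac{C+\log_2\tau_m}{\tau_m}=o(\delta_m^2).\qquad\square$$

REMARK 1. For $a_l=(l+1)^2$, normal or Poisson observations and any Hölder density bounded away from zero, the exact order is $(\log\log n)^{-1/2}$. For $a_l=4^{\beta l}$ and such a density of Hölder order $\beta\le1$, it is $(\log\log n/\log n)^\beta$.

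**6. Mixtures of Polya trees.** The better of the two trees in Remark 1 requires knowledge of $\beta$. A mixture removes this requirement. Rousseau and Szabó (2017) study hyperparameters by comparing small ball probabilities, and Section 4 makes such a comparison possible here.

THEOREM 3. *Let $b$ be uniform on $[0,1]$ and, given $b$, let $\mathcal P$ be the Polya tree with $a_l=(l+1)^2+4^{bl}$. Suppose that the kernel has resolution $k$, that $\inf q>0$ and that $q$ is Hölder of order $\beta\in(0,1]$. There is a constant $M$ such that, with probability tending to* 1,

$$\mu_n\big(\|\mathcal P-Q\|_1>Mk^{-\beta}\big)\le e^{-k}.$$

*This holds uniformly over densities with a common lower bound and Hölder constant. No estimator has $L^1$ error $o_P(k^{-\beta})$ uniformly over a Hölder ball of order $\beta$ about the uniform density.*

PROOF. Mark quantities belonging to the tree with index $b$ by a superscript. All these trees satisfy (3) with ratio at most 4, and $a_l\ge(l+1)^2$. So the constants in Lemmas 1 and 5 can be chosen independently of $b$.

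If $b\ge\beta/2$, then $a_l^b\asymp4^{bl}$ and $\tau_l^b\le C$. For every $b$ we have $\tau_m^b\le Cm$. This is clear if $4^{bm}\le(m+1)^2$, and otherwise $b\ge1/m$ and $\tau_m^b\le C/b$. Put $\delta=\delta_m^\beta\asymp k^{-\beta}$ and $\sigma=\delta_m^b/\delta$.

We first compare packing numbers. We have $|\log(\sigma W_B^\beta/W_B^b)|\le C(l(B)-m)$. By (4), each of $2\sigma\mathcal C^\beta$ and $2\mathcal C^b$ is covered by $e^{Ck}$ translates of half the other. With Lemma 1 this gives

$$\mathcal N^b=e^{O(k)}\mathcal N(\sigma\mathcal Z^\beta). \tag{14}$$

Modulo $\equiv$, the set $\mathcal Z^\beta$ is symmetric, convex and of dimension $D$. Dilating it by $y\ge1$ multiplies packing numbers by at most $(3y)^D$.

Dilation also forces them to grow. Let $V\subset\mathbb R^k$ be the image of $\mathcal Z^\beta$ under $\Lambda\mapsto(\int T_j\,d\Lambda)_{j=1}^k$. Since $\mathcal Z^\beta$ contains all densities of integral zero bounded by $k^{-C}$, a Legendre expansion shows that $V$ contains a centered cube of side $k^{-C'}$. By (2) and (5), $V$ therefore contains the image of every $\Lambda$ with $\|\Lambda\|_*\le1$ and $\|\Lambda\|_1\le2$.

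For $\sigma\ge2$, comparison of volumes gives at least $((\sigma-1)/3)^k$ points of $(\sigma-1)\mathcal Z^\beta$ whose images have pairwise differences outside $3V$. Add to each of them a separated set of $\mathcal N^\beta$ points of $\mathcal Z^\beta$. The resulting points lie in $\sigma\mathcal Z^\beta$ and have total variation at most $\delta_m^b\le1$. They are all more than 1 apart. Together with (14) and the preceding dilation bound, this shows that for all $b$,

$$\mathcal N^\beta/\mathcal N^b\le e^{Ck}\max(\sigma^{-k},\sigma^{-D}). \tag{15}$$

For $b\in[\beta-1/m,\beta]$ we have $\sigma\asymp1$, so $\mathcal N^b\le e^{Ck}\mathcal N^\beta$. Lemma 4(a) applies uniformly to these trees. By Lemma 3(c), with probability tending to 1,

$$\int R_n\,d\mu\ge e^{-Ck}/\mathcal N^\beta. \tag{16}$$

Let $\mathcal A=\mathcal G\cap\{\|\mathcal P-Q\|_1>M\delta\}$. If $M$ is large, (11) gives $H\ge c\|\mathcal P-Q\|_1^2$ on $\mathcal A$, whatever $b$ is. So the derivation of (13) applies to $\mathcal A$ under every $\mu^b$, with $u=M/\sigma$. By (15),

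$$\mathcal N^\beta\mu^b(\mathcal A,\ \|\mathcal P-Q\|_*\le t)\le(2\tau_m^bt)^{Ck}\max(\sigma^{-k},\sigma^{-D})\,e^{-ckM^2/\sigma^2}.$$

Let $C_2$ be any constant. We show that, for $M$ large, the right side is at most $e^{-C_2k}t^{Ck}$ for all $b$.

- If $b<\beta/2$, then $\sigma\ge ck^{\beta/2}$, and $\sigma^{-k}$ outweighs $(2\tau_m^b)^{Ck}\le(C\log k)^{Ck}$.
- If $b\ge\beta/2$ and $\sigma\ge\sqrt M$, then $\tau_m^b$ is bounded and the maximum is at most $M^{-k/2}$.
- If $b\ge\beta/2$ and $\sigma<\sqrt M$, then $\tau_m^b$ is bounded and the maximum is at most $e^{Lk/\sigma^2}$. The last two factors together are at most $e^{-ckM/2}$.

Integrate over $b$. Lemma 3(a), (b) and (16) give the contraction rate. The estimates depend on $q$ only through $\beta$, its lower bound and its Hölder constant.

For the last assertion, let $g(\theta)=\sin^2\varphi\,\sin((D+4)\varphi)$. Since $d\theta=\frac12\sin\varphi\,d\varphi$, the function $g$ is orthogonal to all polynomials of degree at most $D$. Also $|g|\le1$, $|dg/d\theta|\le CD$ and $\|g\|_1\ge c$. For small fixed $\eta$, the densities $1\pm\eta D^{-\beta}g$ lie in the given ball and are at distance of order $k^{-\beta}$. By (1), the two laws of the whole sample differ by $O(1/n)$ in total variation. □

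REMARK 2. Let $\hat Q$ be the posterior mean of $\mathcal P$. By convexity, $\hat Q$ is consistent under Theorem 1 and attains the upper rates of Theorems 2 and 3. The posterior law of $\Theta_{n+1}$ given $X_1,\dots,X_{n+1}$ is $\hat Q(\cdot\mid X_{n+1})$, the posterior under the prior $\hat Q$, and

$$\int\|\hat Q(\cdot\mid x)-Q(\cdot\mid x)\|_1\,f_Q(x)\le2\|\hat Q-Q\|_1 .$$

So the posterior density of an individual parameter approaches the one available to a statistician who knows $Q$, at least as fast.

**7. Identifiability is not enough.** Theorem 2 of Lavine (1994) gives a tree full relative entropy support among densities of finite entropy by making the parameters grow quickly. One might expect this, together with identifiability, to imply consistency for every kernel. The obstacle is the factor $1/\mathcal P(J)$ in (8). If the data reveal fine levels before coarse ones, the posterior gains by emptying most of the cells.

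THEOREM 4. *For any positive sequence $(a_l)$, there is a kernel, not depending on $n$, for which $P\mapsto f_P$ is one-to-one and the following holds when $Q=U$. Along a sequence $n_j\to\infty$,*

$$\mu_{n_j}(\|\mathcal P-U\|_1>2-\eta)\to1\quad\text{in probability, for every }\eta>0.$$

PROOF. Let $h_J$ equal 1 on the left half of $J$, $-1$ on the right half and 0 elsewhere. An observation consists of a level $l$, drawn with probability proportional to $\omega_l$, an interval $J$ drawn uniformly from $\pi_l$, and a sign with mean $h_J(\theta)/2$. If all $\omega_l>0$, then $f_P$ determines all the numbers $d_J=P(J)(2Y_J-1)$, and hence $P$. Given the data, the posterior does not depend on $\omega$.

First let $\omega$ have finite support, with largest level $M$ and all other levels below $l$. Expanding the binomial log likelihoods gives

$$R_n\le O_P(1)\exp\Big(-cn\sum d_J^2\Big)$$

uniformly in $P$, where the sum is over the observed levels. Also $1/R_n=O_P(1)$ uniformly on the set where all these $|d_J|$ are at most $n^{-1/2}$.

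Fix $\eta\in(0,1)$. If $\|\mathcal P-U\|_1\le2-2\eta$, at least $\eta2^{M-1}$ cells of $\pi_M$ have mass at least $\eta2^{-M-1}$. Integrating over their $Y_J$'s, given the earlier levels, shows that this event contributes $O_P(n^{-\eta2^M/4})$ to $\int R_n\,d\mu$.

For a lower bound on the whole integral, choose $r$ with $2^{-r}\le\eta/4$, and suppose $M\ge l+r$. Require $|2Y_J-1|\le n^{-1/2}$ at all levels below $l$, and $Y_J\le n^{-1/2}$ at levels $l,\dots,l+r-1$. All cells of $\pi_M$, apart from a fixed set of $2^{M-r}$, then have mass at most $n^{-1/2}$. On that set require $|2Y_J-1|\le n^{-1/2}$. Now all observed $|d_J|$ are at most $n^{-1/2}$, and the prior probability of these requirements is at least

$$c\,n^{-e_0-\eta2^M/8},\qquad e_0=\frac12\Big(2^l+\sum_{i=l}^{l+r-1}2^ia_i\Big).$$

If $M$ is so large that $\eta2^M/8>e_0$, then $\mu_n(\|\mathcal P-U\|_1\le2-2\eta)\to0$ in probability.

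Now build $\omega$ in stages, giving the first stage total weight 1. At stage $j$, add level $j-1$ if it is missing, and then a level $M$ large enough for $\eta=2^{-j}$. For $j\ge2$, give the new levels total weight $2^{-j}/n_{j-1}$. Choose $n_j>n_{j-1}$ so that, for the current $\omega$, the expected posterior probability of $\|\mathcal P-U\|_1\le2-2^{1-j}$ is at most $2^{-j}$.

For the final $\omega$, the first $n_j$ observations involve a later stage with probability at most $2^{-j}$. Conditional on their not doing so, they follow the model of stage $j$. The result follows. □
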